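# An elementary convergence proof for the Akhiezer iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Ballew and Trogdon's error bound for the Akhiezer iteration. The setting is theirs. The weight lives on finitely many intervals, has endpoint exponents $\pm1/2$, and is otherwise positive and analytic. The matrix is diagonalizable with no eigenvalue at an endpoint, and the Green's function is larger at the shift than at every eigenvalue. The original proof rests on Riemann–Hilbert asymptotics. We replace them with the maximum principle, applied to one quadratic expression in an orthonormal polynomial and its Stieltjes transform. The resulting constant is uniform in the shift, and depends only on the weight and on the distance from the spectrum to the endpoints.

## 1. Introduction

The Akhiezer iteration of Ballew and Trogdon [2] solves $(\mathbf A-z\mathbf I)\mathbf x=\mathbf b$ without inner products when the eigenvalues of $\mathbf A$ lie on or near a union $\Sigma$ of real intervals. It builds on work of Saad [9]. One expands $1/(x-z)$ in the polynomials $p_0,p_1,\ldots$ that are orthonormal for a weight $w$ on $\Sigma$, truncates the series, and substitutes $\mathbf A$ for $x$. The coefficients are the Stieltjes transforms
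$$
S_n(z)=\int_\Sigma\frac{p_n(s)w(s)}{s-z}\,ds .
$$
The main convergence theorem [2, Theorem 4.5] concerns weights of the form (1) below and diagonalizable matrices with no eigenvalue at an endpoint of $\Sigma$. Let $G$ be the Green's function of $\Sigma$ and let $\lambda_j$ be the eigenvalues. If $\nu=\max_jG(\lambda_j)-G(z)$ is negative, the theorem bounds the error after $k$ steps by a constant multiple of $e^{k\nu}/(1-e^\nu)$.

The difficulty is to bound $p_n$ and $S_n$ by $e^{nG}$ and $e^{-nG}$, with no extra factor that grows with $n$, even at points of $\Sigma$. In [2, Lemma 4.2], these bounds are read off from the asymptotic formulae of Ding and Trogdon [5]. Those formulae require the steepest descent analysis of a matrix Riemann–Hilbert problem, a Szegő function, and theta functions on a hyperelliptic surface. The sequel [3] refers to [2] for the convergence analysis. Related asymptotics were obtained by Widom [12] and Yattselev [13], and recently, for less regular weights, by Trogdon [11]. Korous's comparison theorem [10, Theorem 7.1.3] offers another route to upper bounds, but it needs a family of polynomials on $\Sigma$ for which bounds are already known.

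In this paper, we prove the theorem without asymptotics and without a comparison family. Orthonormality alone bounds $S_n$ and the product $p_nS_n$ at any fixed distance from $\Sigma$. A suitable combination of $S_n^2$ and $p_nS_n$ continues analytically across $\Sigma$, so the maximum principle bounds it on $\Sigma$. There it is a sum of two squares, and it controls both $p_n$ and $S_n$. The Bernstein–Walsh argument and the Christoffel–Darboux formula then finish the proof.

The ingredients are classical. The combination we use is an analytic version of the Pell-type identities satisfied by the orthogonal polynomials of special weights on several intervals; see Akhiezer and Tomchuk [1], Peherstorfer [7], and Chen and Lawrence [4]. Continuing $S_n$ through the support of an analytic weight underlies Nuttall's method [6]. The integral formula for $p_nS_n$ is standard in Padé approximation, and the Christoffel–Darboux formula is the usual way to sum the expansion of the Cauchy kernel [10, Chapter IX]. The step that we have not found in the literature is Lemma 3.1, where the Pell-type expression is estimated by the maximum principle instead of being computed.

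Section 2 fixes notation and collects elementary facts. Section 3 proves the bounds on $p_n$ and $S_n$. Section 4 derives the convergence theorem and its consequence for matrix functions, and Section 5 discusses the scope of the method.

## 2. Orthogonal polynomials and the Green's function

### 2.1. Orthogonal polynomials

Let $\Sigma=\bigcup_{j=1}^{g+1}[a_j,b_j]$, where $a_1<b_1<\cdots<a_{g+1}<b_{g+1}$. We consider weights on $\Sigma$ with $\int_\Sigma w=1$ and
$$
w(x)=h_j(x)\,(x-a_j)^{\alpha_j/2}(b_j-x)^{\beta_j/2},\qquad x\in(a_j,b_j),\quad \alpha_j,\beta_j\in\{-1,1\}. \tag{1}
$$
Each $h_j$ is positive on $[a_j,b_j]$ and analytic in a neighborhood of it. Throughout, $C$ denotes a positive constant that depends only on $w$ and may change from line to line.

Let $p_0=1,p_1,\ldots$ be the orthonormal polynomials, with positive leading coefficients. For $k\ge1$, the Christoffel–Darboux formula [10, Section 3.2] reads
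$$
(x-s)\sum_{n=0}^{k-1}p_n(x)p_n(s)=v_k\big(p_k(x)p_{k-1}(s)-p_{k-1}(x)p_k(s)\big), \tag{2}
$$
where $v_k=\int_\Sigma s\,p_{k-1}(s)p_k(s)w(s)\,ds$. By the Cauchy–Schwarz inequality, $|v_k|\le\max_{s\in\Sigma}|s|$.

### 2.2. Stieltjes transforms

The function $S_n$ is analytic in $\mathbb C\setminus\Sigma$. Expanding $1/(s-z)$ in powers of $1/z$ and using orthogonality gives $S_n(z)=O(z^{-n-1})$ at infinity. Since $(p_n(s)-p_n(z))/(s-z)$ is a polynomial in $s$ of degree less than $n$, orthogonality also gives
$$
p_n(z)S_n(z)=\int_\Sigma\frac{p_n(s)^2w(s)}{s-z}\,ds .
$$
Now $\int_\Sigma p_n^2w=1$ and $\int_\Sigma|p_n|w\le1$, so
$$
|S_n(z)|\le\frac1{\operatorname{dist}(z,\Sigma)},\qquad |p_n(z)S_n(z)|\le\frac1{\operatorname{dist}(z,\Sigma)}. \tag{3}
$$

### 2.3. The Green's function

Set
$$
R(z)=\prod_{j=1}^{g+1}\sqrt{z-a_j}\sqrt{z-b_j},
$$
with principal branches. Then $R$ is analytic in $\mathbb C\setminus\Sigma$, $R(z)\sim z^{g+1}$ at infinity, and $R^2$ is a polynomial. On $[a_j,b_j]$, the boundary values from above and below are $R_\pm=\pm i(-1)^{g+1-j}|R|$.

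Let $G$ be the Green's function of $\mathbb C\setminus\Sigma$ with pole at infinity, which is $\operatorname{Re}\mathfrak g$ in the notation of [2]. It is continuous on $\mathbb C$, zero on $\Sigma$, and positive and harmonic off $\Sigma$, and $G(z)-\log|z|$ is bounded near infinity. Off $\Sigma$, it is the real part of a primitive of $Q/R$ for a polynomial $Q$ of degree $g$ [12, Section 14], so $|\nabla G|=|Q/R|$.

Define the truncated distance to the endpoints by
$$
d(z)=\min\{1,\,|z-a_1|,\,|z-b_1|,\ldots,|z-a_{g+1}|,\,|z-b_{g+1}|\}.
$$
Near an endpoint, $|R|$ is comparable to $d^{1/2}$, and near infinity, it is comparable to $e^{(g+1)G}$. Elsewhere it is continuous and positive. Hence
$$
\frac{e^{(g+1)G(z)}}{|R(z)|}\le \frac{C}{d(z)^{1/2}}\quad\text{if } d(z)>0,\qquad |\nabla G(z)|\le \frac{C}{d(z)^{1/2}}\quad\text{if } z\notin\Sigma. \tag{4}
$$

## 3. Bounds for the polynomials and their Stieltjes transforms

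### 3.1. Bounds on the support

Define $\phi=\pi iR_+w$ on $\Sigma$. Explicitly, on $[a_j,b_j]$,
$$
\phi(x)=(-1)^{g-j}\pi h_j(x)\,(x-a_j)^{(1+\alpha_j)/2}(b_j-x)^{(1+\beta_j)/2}\prod_{\ell\ne j}\sqrt{(x-a_\ell)(x-b_\ell)} .
$$
The exponents $(1+\alpha_j)/2$ and $(1+\beta_j)/2$ are $0$ or $1$. Thus $\phi$ is real on $\Sigma$ and extends analytically to a neighborhood of $\Sigma$. Its only possible zeros on $\Sigma$ are simple zeros at endpoints, so
$$
|R(x)|^2\le C|\phi(x)|,\qquad x\in\Sigma. \tag{5}
$$

Fix $r>0$ so small that the closed $r$-neighborhoods of the intervals are disjoint and lie in the region where $\phi$ is analytic. Let $D=\{z:\operatorname{dist}(z,\Sigma)<r\}$, let $\Gamma$ be its positively oriented boundary, and define $K>0$ by
$$
K^2=\max_{\Gamma}\left(\frac{2|\phi R|}{r}+\frac{|R|^2}{r^2}\right).
$$

**Lemma 3.1.** *Let $w$ be of the form (1). For all $n\ge0$ and $x\in\Sigma$,*
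$$
|\phi(x)p_n(x)|\le K,\qquad \limsup_{z\to x,\ z\notin\Sigma}|R(z)S_n(z)|\le K .
$$

*Proof.* The function $\phi p_n/R$ is analytic in $D\setminus\Sigma$, and its jump across $\Sigma$ is $2\phi p_n/R_+=2\pi i\,p_nw$. Apply Cauchy's integral formula in $D\setminus\Sigma$. The singularities at the endpoints are at worst inverse square roots, so small circles around them contribute nothing in the limit. For $z\in D\setminus\Sigma$, we obtain
$$
\frac{\phi(z)p_n(z)}{R(z)}=S_n(z)+F_n(z),\qquad F_n(z):=\frac1{2\pi i}\int_\Gamma\frac{\phi(s)p_n(s)}{R(s)(s-z)}\,ds. \tag{6}
$$
The function $F_n$ is analytic in all of $D$. It is real on $\Sigma$, because $\phi$, $p_n$, $R$ and $S_n$ all commute with complex conjugation.

Consider
$$
\Phi_n=(\phi p_n)^2-R^2F_n^2 ,
$$
which is analytic in $D$. By (6), $RF_n=\phi p_n-RS_n$ in $D\setminus\Sigma$. The term $(\phi p_n)^2$ therefore cancels, leaving
$$
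\Phi_n=2\phi R\,(p_nS_n)-R^2S_n^2\qquad\text{in } D\setminus\Sigma.
$$
The right-hand side is continuous up to $\Gamma$, where (3) bounds its modulus by $K^2$. By the maximum principle, $|\Phi_n|\le K^2$ in $D$.

Let $x\in\Sigma$, endpoints included. The numbers $\phi(x)p_n(x)$ and $F_n(x)$ are real, and the limiting values of $R$ at $x$ are $\pm i|R(x)|$. Since $RS_n=\phi p_n-RF_n$,
$$
\lim_{z\to x,\ z\notin\Sigma}|R(z)S_n(z)|^2=\big(\phi(x)p_n(x)\big)^2+|R(x)|^2F_n(x)^2=\Phi_n(x)\le K^2 .
$$
Both claims follow. $\square$

**Remark 3.2.** For the Chebyshev weight on $[-1,1]$ and $n\ge1$, one has $\phi=-1$, $p_n=\sqrt2\,T_n$ and $F_n=-\sqrt2\,U_{n-1}$. Then $\Phi_n=2\big(T_n^2+(1-x^2)U_{n-1}^2\big)=2$. Lemma 3.1 thus extends the proof that $|\cos n\theta|\le1$ from the identity $\cos^2n\theta+\sin^2n\theta=1$.

### 3.2. Bounds in the plane

**Lemma 3.3.** *Let $w$ be of the form (1). For all $n\ge0$, all $\lambda\in\mathbb C$ other than the endpoints of $\Sigma$, and all $z\notin\Sigma$,*
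$$
|p_n(\lambda)|\le\frac{C\,e^{nG(\lambda)}}{d(\lambda)},\qquad |S_n(z)|\le\frac{C\,e^{-(n+1)G(z)}}{d(z)^{1/2}} .
$$

*Proof.* We use the Bernstein–Walsh argument [8, Section 5.5]. Suppose that $f\not\equiv0$ is analytic in $\mathbb C\setminus\Sigma$, that $f(z)=O(z^m)$ at infinity for an integer $m$ of either sign, and that $\limsup|f|\le B$ at every point of $\Sigma$. Then $\log|f|-mG$ is subharmonic off $\Sigma$. It is bounded above near infinity, so it extends subharmonically there. The maximum principle gives $|f|\le Be^{mG}$.

Take first $f=R^2p_n$ with $m=n+2g+2$, and then $f=RS_n$ with $m=g-n$. By Lemma 3.1 and (5),
$$
|R^2p_n|\le CKe^{(n+2g+2)G}\ \text{ on }\mathbb C,\qquad |RS_n|\le Ke^{(g-n)G}\ \text{ on }\mathbb C\setminus\Sigma .
$$
Divide by $|R|^2$ and $|R|$, respectively, and use the first inequality in (4). $\square$

## 4. Convergence of the Akhiezer iteration

### 4.1. Linear systems

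With zero initial guess, the $k$th Akhiezer iterate for $(\mathbf A-z\mathbf I)\mathbf x=\mathbf b$ is
$$
\mathbf x_k=q_k(\mathbf A;z)\mathbf b,\qquad q_k(x;z)=\sum_{n=0}^{k-1}S_n(z)p_n(x).
$$
We adopt the terminology of [2].

**Definition 4.1.** A matrix $\mathbf A\in\mathbb C^{N\times N}$ is *generic* if $\mathbf A=\mathbf V\operatorname{diag}(\lambda_1,\ldots,\lambda_N)\mathbf V^{-1}$ and no $\lambda_j$ is an endpoint of $\Sigma$. For such a matrix, put
$$
\nu(z;\mathbf A)=\max_jG(\lambda_j)-G(z),\qquad \delta=\min_jd(\lambda_j)>0 .
$$

The following is [2, Theorem 4.5], with the constant $c$ of that theorem equal to $C\delta^{-2}$.

**Theorem 4.2.** *Let $w$ be of the form (1). There is a constant $C$, depending only on $w$, with the following property. If $\mathbf A$ is generic and $G(\lambda_j)<G(z)$ for all $j$, then for all $\mathbf b\in\mathbb C^N$ and $k\ge0$,*
$$
\big\|\mathbf x_k-(\mathbf A-z\mathbf I)^{-1}\mathbf b\big\|_2\le\frac{C}{\delta^2}\,\|\mathbf V\|_2\|\mathbf V^{-1}\|_2\|\mathbf b\|_2\,\frac{e^{k\nu(z;\mathbf A)}}{1-e^{\nu(z;\mathbf A)}} .
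$$

*Proof.* Let $\lambda$ be an eigenvalue and put $t=G(\lambda)-G(z)<0$. The hypothesis implies that $z\notin\Sigma$ and $z\ne\lambda$.

For $k\ge1$, set $x=\lambda$ in (2), multiply by $w(s)/(s-z)$, and integrate over $\Sigma$. Since $\frac{\lambda-s}{s-z}=\frac{\lambda-z}{s-z}-1$, and $\int_\Sigma p_nw$ equals $1$ for $n=0$ and vanishes otherwise, the result is
$$
(\lambda-z)q_k(\lambda;z)-1=v_k\big(p_k(\lambda)S_{k-1}(z)-p_{k-1}(\lambda)S_k(z)\big). \tag{7}
$$
Lemma 3.3, together with $G\ge0$ and $|v_k|\le C$, now gives
$$
\left|q_k(\lambda;z)-\frac1{\lambda-z}\right|\le\frac{C\,e^{kt}}{d(\lambda)\,d(z)^{1/2}\,|\lambda-z|}. \tag{8}
$$
This also holds for $k=0$, because $q_0=0$ and $d\le1$.

For a fixed shift, (8) is already the required rate. To make the constant independent of $z$, we show that
$$
1-e^t\le C\,\frac{d(z)^{1/2}\,|\lambda-z|}{d(\lambda)}. \tag{9}
$$
Note that $1-e^t\le\min\{1,G(z)-G(\lambda)\}$. Since $G$ is continuous and vanishes on $\Sigma$, (4) bounds its change along any line segment by the integral of $Cd^{-1/2}$ over that segment. There are two cases.

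- If $|\lambda-z|\le d(\lambda)/2$, then $d\ge d(\lambda)/2$ on the segment from $\lambda$ to $z$. Hence $G(z)-G(\lambda)\le C|\lambda-z|\,d(\lambda)^{-1/2}$. As $d(\lambda)\le2d(z)$, this gives (9).
- If $|\lambda-z|>d(\lambda)/2$, it suffices to show that $\min\{1,G(z)\}\le Cd(z)^{1/2}$. This is trivial when $d(z)=1$. Otherwise, integrating along the segment from the nearest endpoint to $z$ gives $G(z)\le C\int_0^{d(z)}u^{-1/2}\,du=2Cd(z)^{1/2}$.

Combining (8) and (9), and using that $e^{kt}/(1-e^t)$ is increasing for $t<0$,
$$
\left|q_k(\lambda;z)-\frac1{\lambda-z}\right|\le\frac{C}{d(\lambda)^2}\,\frac{e^{kt}}{1-e^t}\le\frac C{\delta^2}\,\frac{e^{k\nu(z;\mathbf A)}}{1-e^{\nu(z;\mathbf A)}} .
$$
The theorem follows from
$$
q_k(\mathbf A;z)-(\mathbf A-z\mathbf I)^{-1}=\mathbf V\operatorname{diag}\Big(q_k(\lambda_j;z)-\frac1{\lambda_j-z}\Big)\mathbf V^{-1}. \qquad\square
$$

**Remark 4.3.** The proof in [2] sums the tail of the series, using bounds that are uniform when $z$ stays away from the endpoints. That restriction cannot be dropped from the bound on $S_n$: for the Chebyshev weight, $S_0=-1/R$. The closed form (7) is what allows a single constant to serve for all admissible shifts. It also proves that the series converges to $1/(\lambda-z)$ at the eigenvalues, so this need not be shown separately.

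### 4.2. Matrix functions

Given quadrature nodes $z_1,\ldots,z_m$ and weights $\omega_1,\ldots,\omega_m$ for the Cauchy integral of a function $f$, set
$$
f_m(x)=\frac1{2\pi i}\sum_{\ell=1}^m\frac{f(z_\ell)\omega_\ell}{z_\ell-x},\qquad f_{k,m}(x)=-\frac1{2\pi i}\sum_{\ell=1}^mf(z_\ell)\omega_\ell\,q_k(x;z_\ell).
$$
The method of [2] approximates $f(\mathbf A)\mathbf b$ by $f_{k,m}(\mathbf A)\mathbf b$. The argument of [2, Theorem 4.9] now yields the following.

**Corollary 4.4.** *Let $w$ be of the form (1), let $\mathbf A$ be generic, and let $f$ be defined at the eigenvalues and at the nodes. Suppose that $\nu_*=\max_\ell\nu(z_\ell;\mathbf A)<0$, that $|f(z_\ell)|\le M$ for all $\ell$, and that $\sum_\ell|\omega_\ell|\le2\pi L$. Then*
$$
\|f(\mathbf A)\mathbf b-f_{k,m}(\mathbf A)\mathbf b\|_2\le\|\mathbf V\|_2\|\mathbf V^{-1}\|_2\|\mathbf b\|_2\left(\max_j|f(\lambda_j)-f_m(\lambda_j)|+\frac{CLM}{\delta^2}\,\frac{e^{k\nu_*}}{1-e^{\nu_*}}\right).
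$$

*Proof.* Write
$$
f(\mathbf A)-f_{k,m}(\mathbf A)=(f-f_m)(\mathbf A)+\frac1{2\pi i}\sum_{\ell=1}^mf(z_\ell)\omega_\ell\big(q_k(\mathbf A;z_\ell)-(\mathbf A-z_\ell\mathbf I)^{-1}\big).
$$
Diagonalize the first term, and apply Theorem 4.2 to each term of the sum. $\square$

The remaining error estimates in [2, Section 4.2.1] use asymptotics only through upper bounds on $p_n$ and $S_n$ away from the endpoints. Lemma 3.3 supplies those bounds.

## 5. Discussion and open questions

The argument gives upper bounds only. It does not recover the asymptotic formulae of [5, 11, 13]. Nor does it give lower bounds on the growth of $p_n$, which are relevant to the adaptive choice of intervals in [2, Section 5]. On the other hand, it treats all degrees at once, and the constant $K$ can be computed from the values of $\phi$ and $R$ on a single contour.

The form (1) of the weight enters only through the analyticity of $\phi$ and the inequality (5). It would be interesting to know whether an equally short argument covers weights of finite smoothness or general Jacobi exponents, where $\Phi_n$ need not be analytic across $\Sigma$.

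## References

[1] N. I. Akhiezer and Yu. Ya. Tomchuk. On the theory of orthogonal polynomials over several intervals. *Soviet Math. Dokl.*, 2:687–690, 1961.

[2] C. Ballew and T. Trogdon. The Akhiezer iteration. arXiv:2312.02384, 2023.

[3] C. Ballew, T. Trogdon, and H. Wilber. The Akhiezer iteration and an inverse-free solver for Sylvester matrix equations. arXiv:2503.17496, 2025.

[4] Y. Chen and N. Lawrence. A generalization of the Chebyshev polynomials. *J. Phys. A: Math. Gen.*, 35:4651–4699, 2002.

[5] X. Ding and T. Trogdon. A Riemann–Hilbert approach to the perturbation theory for orthogonal polynomials: Applications to numerical linear algebra and random matrix theory. *Int. Math. Res. Not.*, 2023. arXiv:2112.12354.

[6] J. Nuttall. Padé polynomial asymptotics from a singular integral equation. *Constr. Approx.*, 6:157–166, 1990.

[7] F. Peherstorfer. On Bernstein–Szegö orthogonal polynomials on several intervals. *SIAM J. Math. Anal.*, 21:461–482, 1990.

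[8] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[9] Y. Saad. Iterative solution of indefinite symmetric linear systems by methods using orthogonal polynomials over two disjoint intervals. *SIAM J. Numer. Anal.*, 20(4):784–811, 1983.

[10] G. Szegő. *Orthogonal Polynomials*. Fourth edition, American Mathematical Society, 1975.

[11] T. Trogdon. On the asymptotics of orthogonal polynomials on multiple intervals with non-analytic weights. *SIGMA*, 22:006, 2026. arXiv:2412.18656.

[12] H. Widom. Extremal polynomials associated with a system of curves in the complex plane. *Adv. Math.*, 3:127–232, 1969.

[13] M. L. Yattselev. Nuttall's theorem with analytic weights on algebraic S-contours. *J. Approx. Theory*, 190:73–90, 2015. arXiv:1406.0832.
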